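# Fisher Information, Dimension and the Limits of ASE-Based Bandwidth Selection for the Nadaraya–Watson Estimator

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We ask how closely a data-driven bandwidth can approach the minimizer of the average square error (ASE) of the Nadaraya–Watson estimator. The regression function and the positive design density are twice continuously differentiable. The errors are iid and independent of the design, with an unknown law and a finite fourth moment.

In dimension $d\le3$ we construct a selector whose limiting variance is strictly smaller than that of cross validation for every non-normal error law. This variance is an explicit function of the Fisher information of the errors. It is the exact local minimax bound when the information is infinite or the error density satisfies a regularity condition. For symmetric errors and $d\le3$, the classical relative rate ($n^{-1/10}$ when $d=1$) can be beaten locally uniformly if and only if the information is infinite.

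In every dimension, over small neighborhoods that include normal errors of unknown variance, the minimax relative rate is $n^{-d/(2d+8)}+n^{-8/(d+8)}$. Cross validation attains it for $d\le8$, and misses it for $d\ge9$ unless an explicit constant vanishes.

*Keywords:* Bandwidth selection, Kernel regression, ASE, Fisher information, Minimax bound

## 1. Introduction

Suppose that $Y_i=m(X_i)+\epsilon_i$ for $i=1,\dots,n$, with random design points $X_i\in U=[0,1]^d$. The Nadaraya–Watson estimator with kernel $K$ and bandwidth $h$ is

$$\hat m_h(x)=\frac{\sum_iK((x-X_i)/h)Y_i}{\sum_iK((x-X_i)/h)}.$$

For a weight function $w$, the best bandwidth for the sample at hand is the minimizer $\hat h_0$ of the ASE

$$d_A(h)=n^{-1}\sum_j[\hat m_h(X_j)-m(X_j)]^2w(X_j).$$

Cross validation estimates it by the minimizer $\hat h$ of

$$CV(h)=n^{-1}\sum_j[Y_j-\hat m_{j,h}(X_j)]^2w(X_j),$$

where $\hat m_{j,h}$ is computed without the $j$th observation.

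Härdle and Marron (1985) proved that this rule is optimal to first order. For an equally spaced design on the line, Härdle, Hall and Marron (1988) found that $\hat h/\hat h_0-1$ is asymptotically normal and only of order $n^{-1/10}$. Kim (2001) carried that result over to the Nadaraya–Watson estimator with random design, and made two remarks. The first is that the slow rate persists as long as $\hat h_0$ is the target. The second is that the passage to several covariates should not be regarded as routine. Behind both lies the question of what the best possible selector can do.

In density estimation, Hall and Marron (1987, 1991) showed that no selector improves the rate $n^{-1/10}$. The closest work to ours is Hall and Johnstone (1992), who treat density estimation, regression and Gaussian white noise. They obtained information bounds and attained them for curves with extra smoothness. Li and Racine (2004) give multivariate limit theorems for cross validation, relative to a deterministic bandwidth. To our knowledge, neither the dependence of the bound on the error law nor the minimax rate in general dimension has been determined.

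We address both remarks. Let $\psi$ be the location score of the errors and $I$ their Fisher information. Write $\epsilon=\psi(\epsilon)/I+\eta$. The second part is insensitive, to first order, to a shift of $\epsilon$. We show that its contribution to the error of cross validation can therefore be recovered from residuals, except for one constant component when the errors are not known to be symmetric. For $d\le3$ this needs no extra smoothness of $m$ and no knowledge of the error law. For symmetric errors with $I=\infty$, such as uniform or discrete errors, it removes the whole $n^{-1/10}$ term.

High dimension brings two further effects. Leaving out one observation biases $\hat h$ once $d\ge8$. Once $d\ge13$, ignorance of the error variance prevents every selector from attaining the classical rate uniformly over twice differentiable functions.

## 2. Asymptotic results

Fix a regression function $m_0$ and an error law $P_0$. All constants below refer to this pair. Put $\Omega=\int uu^TK(u)\,du$ and

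$$B=\tfrac12\operatorname{tr}(\Omega\nabla^2m_0)+\nabla m_0^T\Omega\nabla f/f .$$

Our assumptions are as follows.

(a) The errors are iid and independent of the design. The law $P_0$ has mean 0, variance $\sigma^2>0$ and a finite fourth moment.

(b) $K$ is an even, compactly supported probability density with Hölder continuous second derivatives, and $K(0)>0$.

(c) The $X_i$ are iid with a positive density $f$ on $U$, and $f,m_0\in C^2(U)$. The weight $w\ge0$ is continuous and supported in the interior of $U$, and $\int B^2wf>0$.

Minimizers are taken over $H_n=[n^{-1/d+\delta},n^{-\delta}]$, where $0<\delta<1/(d+4)<1/d-\delta$. Any measurable choice is allowed, and $0/0=0$. Define

$$R=\int K^2,\qquad \dot K(u)=-dK(u)-u^T\nabla K(u),\qquad \lambda=d(d+4)\sigma^2R\int w,$$

$$\tau=\frac{d\sigma^2R\int w}{4\int B^2wf},\qquad h_*=(\tau/n)^{1/(d+4)},\qquad N=h_*^{-d},$$

$$a=w/f,\qquad \alpha=4\lambda^{-1}\tau^{1/2}wB,\qquad \bar\alpha=\int\alpha f,$$

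$$v_0=\sigma^2\bar\alpha^2,\qquad v_1=\sigma^2\int\alpha^2f,\qquad v_2=8\lambda^{-2}\sigma^4\int w^2\int\dot K^2 .$$

Then $0\le v_0\le v_1$ and $v_1,v_2>0$. We measure the error of a bandwidth by

$$\xi(h)=N^{1/2}\log(h/\hat h_0).$$

Here $N^{-1/2}\asymp n^{-d/(2d+8)}$, which is $n^{-1/10}$ for $d=1$.

Let $\|\cdot\|_s$ be the $C^s(U)$ norm, understood as a Hölder norm for noninteger $s$. Let $\Theta(\rho)$ consist of the pairs $(m,P)$ such that $\|m-m_0\|_2\le\rho$ and $P$ is the law of $\epsilon'-E\epsilon'$, where

$$\epsilon'\sim(1+\pi)P_0,\qquad \pi\in C^1(\mathbb R),\qquad \int\pi\,dP_0=0,\qquad |\pi|,|\pi'|\le\rho .$$

When $P_0$ is symmetric, the *symmetric model* $\Theta^\circ(\rho)$ is the subset with $\pi$ even. A limit holds *locally uniformly* if it holds along every sequence in $\Theta(\rho_n)$, or $\Theta^\circ(\rho_n)$, with $\rho_n\to0$. The constant sequence gives an ordinary limit theorem.

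We begin with cross validation. Put

$$\beta=\frac{2K(0)}{\lambda}\Big[(d-4)\tau\int wB^2+d\sigma^2\{2R-K(0)\}\int w/f\Big].$$

**Theorem 1.** *Under (a)–(c), the following hold locally uniformly.*

*(i) If $d\le7$, then $\xi(\hat h)\to\mathcal N(0,v_1+v_2)$ in distribution.*

*(ii) If $d=8$, then $\xi(\hat h)\to\mathcal N(\beta/\tau,v_1+v_2)$ in distribution.*

*(iii) If $d\ge9$, then $nh_*^d\log(\hat h/\hat h_0)\to\beta$ in probability.*

The case $d=1$ corresponds to Theorem 1 of Kim (2001), although our constants differ from the printed ones for nonuniform $f$. For uniform $f$,

$$\beta=\tfrac12K(0)\Big[1-\frac{4K(0)}{(d+4)R}\Big].$$

The triweight kernel $K\propto(1-|u|^2)_+^3$ has $K(0)/R=(1+d/8)(1+d/10)(1+d/12)$, so $\beta<0$ in this example.

Next we improve on $\hat h$. If $P_0$ has an absolutely continuous density $p$, put $\psi=-p'/p$ and $I=\int\psi^2dP_0$. Otherwise put $I=\infty$. Let

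$$\gamma=1/(\sigma^2I)\in[0,1].$$

By the equality case of the Cauchy–Schwarz inequality in $E\epsilon\psi(\epsilon)=1$, we have $\gamma=1$ exactly when $P_0$ is normal. The new selector is computed in three steps.

*Step 1.* From the first $n_0=\lceil n/\log n\rceil$ observations, compute the kernel density estimator $\tilde f$ and the Nadaraya–Watson estimator $\tilde m$ with bandwidth $h_1=n^{-1/(d+4)}\log n$. Put $e_i=Y_i-\tilde m(X_i)$, $U_n=[1/\log n,1-1/\log n]^d$, and

$$\mathcal I_0=\{i\le n_0:X_i\in U_n\},\qquad \mathcal I=\{i>n_0:X_i\in U_n\}.$$

Let $\tilde\sigma^2$ be the average of $e_i^2$ over $\mathcal I_0$. Substituting $\tilde m,\tilde f,\tilde\sigma$ in the definitions above gives $\tilde\lambda,\tilde h_*,\tilde N,\tilde a,\tilde\alpha$.

*Step 2.* Consider the $C^2$ functions $q$ with $|q|,|q'|,|q''|\le\log n$ for which the average of $q'(e_i)$ over $\mathcal I_0$ is 1. Among them choose $\tilde q$ to minimize, to within $1/n$, the sample variance of $q(e_i)$ over $\mathcal I_0$. For $i\in\mathcal I$, let $\hat\eta_i$ be $e_i-\tilde q(e_i)$, centered at its average over $\mathcal I$.

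*Step 3.* For distinct $i,j\in\mathcal I$ put

$$\tilde A_{ij}=2\tilde\lambda^{-1}\tilde N^{1/2}n^{-1}\tilde a(X_i)\dot K((X_i-X_j)/\tilde h_*).$$

With sums over $\mathcal I$, define

$$\tilde T=n^{-1/2}\sum_i\tilde\alpha(X_i)\hat\eta_i+\sum_{i\ne j}\tilde A_{ij}\hat\eta_i(2e_j-\hat\eta_j),\qquad \hat h_S=\hat h\exp(-\tilde N^{-1/2}\tilde T).$$

If a step is undefined, take $\hat h_S=\hat h$. The version $\hat h_S^\circ$ for symmetric errors uses only odd $q$ and omits the centering.

Estimating a score in order to adapt to the error law goes back to Stone (1975) and Bickel (1982). Linton and Xiao (2007) use that idea to estimate $m$ itself. Step 2 is a variant of the variational score estimator of Cox (1985).

**Theorem 2.** *Assume (a)–(c) and $d\le3$. Locally uniformly, $\xi(\hat h_S)\to\mathcal N(0,V)$ in distribution, where*

$$V=v_0+\gamma(v_1-v_0)+\gamma^2v_2 .$$

*Locally uniformly in the symmetric model, $\xi(\hat h_S^\circ)\to\mathcal N(0,V^\circ)$, where*

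$$V^\circ=\gamma v_1+\gamma^2v_2 .$$

*Moreover $n\{d_A(\hat h_S)-d_A(\hat h_0)\}\to\frac12\lambda V\chi_1^2$ in distribution, and likewise for $\hat h_S^\circ$ with $V^\circ$.*

Thus $V<v_1+v_2$ for every non-normal error law. For Laplace errors $V^\circ=v_1/2+v_2/4$, which is less than half the variance of cross validation. For uniform errors $V^\circ=0$, and the excess ASE is $o_p(1/n)$.

To show that the last term of $V$ is unavoidable we use one more condition.

(d) $I<\infty$, $p>0$, and $\|p(\cdot-t)/p-1-t\psi\|_{L^2(P_0)}=O(|t|^{3/2})$ as $t\to0$.

The normal, logistic, Student and Laplace densities satisfy (d). Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $\mathcal Z$ be standard normal. The local minimax risk is

$$\mathcal R=\lim_{\rho\downarrow0}\liminf_{n\to\infty}\inf_{\tilde h}\sup_{\Theta(\rho)}E\ell(\xi(\tilde h)).$$

The infimum is over all selectors, which may depend on $m_0$, $P_0$ and $f$.

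**Theorem 3.** *Under (a)–(c), in every dimension,*

$$\mathcal R\ge E\ell\big((V-\gamma^2v_2)^{1/2}\mathcal Z\big).$$

*If also $d\le7$ and (d) holds, then $\mathcal R\ge E\ell(V^{1/2}\mathcal Z)$. In the symmetric model both statements hold with $V^\circ$ in place of $V$.*

Theorems 1–3 immediately give the following.

**Corollary.** *Assume (a)–(c), let $d\le3$, and let $\ell$ be nonconstant.*

*(i) If (d) holds or $I=\infty$, then $\hat h_S$ attains the local minimax risk. So does $\hat h_S^\circ$ in the symmetric model.*

*(ii) Cross validation attains the local minimax risk if and only if $P_0$ is normal.*

*(iii) In the symmetric model, some selector has relative error $o_p(n^{-d/(2d+8)})$ locally uniformly if and only if $I=\infty$. In the general model, such a selector exists if and only if $I=\infty$ and $\int Bwf=0$.*

We do not determine the exact constant for non-normal errors when $d\ge4$, or when $I<\infty$ and (d) fails.

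Finally we find the worst-case rate in every dimension. Let $s\ge2$ and $h_2=1/\lceil n^{2/(4s+d)}\rceil$, and divide $U$ into cubes of side $h_2$. Let $\Pi(x,y)$ be the kernel of the orthogonal projection in $L^2(U)$ onto functions that are polynomials of degree less than $s$ on each cube. Put

$$\hat\sigma^2=\frac{\sum_{i\ne j}\Pi(X_i,X_j)(Y_i-Y_j)^2}{2\sum_{i\ne j}\Pi(X_i,X_j)}.$$

Let $p_j(h)$ be the coefficient of $Y_j$ in $\hat m_h(X_j)$. Let $\hat h_C(\varsigma^2)$ minimize the criterion of Mallows (1973),

$$C(h;\varsigma^2)=n^{-1}\sum_j\big\{[Y_j-\hat m_h(X_j)]^2+2\varsigma^2p_j(h)\big\}w(X_j).$$

Fix $C_4\ge3\sigma^4$. Let $\Theta_s(\rho)$ consist of the pairs $(m,P)$ with $\|m-m_0\|_s\le\rho$, where $P$ has mean 0, standard deviation within $\rho$ of $\sigma$, and fourth moment at most $C_4$.

**Theorem 4.** *Assume (a)–(c) and $f,m_0\in C^s(U)$, and let $\rho>0$ be sufficiently small. Put*

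$$R_n=n^{-d/(2d+8)}+n^{-4s/(4s+d)}.$$

*Then $\log(\hat h_C(\hat\sigma^2)/\hat h_0)=O_p(R_n)$ uniformly on $\Theta_s(\rho)$. The same holds for $\hat h$ if $d\le8$. Conversely, for some $c>0$,*

$$\liminf_{n\to\infty}\inf_{\tilde h}\sup_{\Theta_s(\rho)}\Pr\{|\log(\tilde h/\hat h_0)|>cR_n\}\ge1/3 .$$

For $s=2$, the first term of $R_n$ dominates exactly when $d\le12$. If $d\ge9$ and $\beta\ne0$, Theorem 1 shows that cross validation has relative error of order $n^{-4/(d+4)}$. This is of larger order than $R_n$ for every $s\ge2$.

The rate $n^{-4s/(4s+d)}$ is known in variance estimation; see Robins et al. (2008) and Shen et al. (2020). Our $\hat\sigma^2$ is a matched-pair statistic of the kind studied by Müller, Schick and Wefelmeyer (2003). Aronow and Lopatto (2026) and Dobriban et al. (2026) treat variance estimation for rough design densities, which we exclude.

## 3. Proofs

We keep the random denominator and condition on the design. We argue along an arbitrary sequence $(m,P)=(m_n,P_n)$ with centered errors of variance $\sigma_n^2$ and bounded fourth moments. We assume

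$$\|m_n-m_0\|_2+|\sigma_n-\sigma|\le\rho_n,$$

where $\rho_n$ is at most a small constant. The sequence is called *convergent* if $\rho_n\to0$. A statement proved along all such sequences is uniform. Bounds on quantities that depend only on the design are understood to hold with probability tending to one. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Put $t=\log(h/h_*)$, $\hat t_0=\log(\hat h_0/h_*)$ and $\partial=d/dt$. Let

$$r=h^4+(nh^d)^{-1},\qquad \Lambda(t)=\sigma^2R\Big(\int w\Big)\big(\tfrac d4e^{4t}+e^{-dt}\big).$$

Then $nr\asymp N\Lambda(t)$. The function $\Lambda$ is strictly convex with its minimum at 0, and $\Lambda''(0)=\lambda$.

Let $D=\operatorname{diag}(w(X_j))$. Let $W_{ji}$ be the coefficient of $Y_i$ in $\hat m_h(X_j)$, with row $j$ set to zero when $w(X_j)=0$. Write $[G]=\epsilon^TG\epsilon-\sigma_n^2\operatorname{tr}G$ for a matrix $G$, and define

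$$b_j=\sum_iW_{ji}\{m(X_i)-m(X_j)\},\qquad M_j=b_j^2+\sigma_n^2\sum_iW_{ji}^2,\qquad M=\sum_jw(X_j)M_j,$$

$$F_0=2b^TDW\epsilon+[W^TDW],\qquad F_1=b^TD\epsilon+[DW].$$

Bars on these quantities denote their leave-one-out versions. Expanding the squares gives

$$nd_A=M+F_0,\tag{3.1}$$

$$nCV=\epsilon^TD\epsilon+\bar M+\bar F_0-2\bar F_1,\tag{3.2}$$

$$nC(h;\varsigma^2)=\epsilon^TD\epsilon+M+F_0-2F_1+2(\varsigma^2-\sigma_n^2)\operatorname{tr}DW.\tag{3.3}$$

Finally let $A$ be the symmetric matrix with zero diagonal and

$$A_{ij}=\lambda^{-1}N^{1/2}n^{-1}\{a(X_i)+a(X_j)\}\dot K((X_i-X_j)/h_*)\qquad(i\ne j),$$

and put

$$T(z)=n^{-1/2}\sum_i\alpha(X_i)z_i+z^TAz .$$

**Lemma 1.** *Let $K_0=K$ and $K_{k+1}=-dK_k-u^T\nabla K_k$. Uniformly in $h\in H_n$, in $i$, and in $j$ with $w(X_j)>0$, we have for $k=0,1,2$*

$$\partial^kW_{ji}=(nh^d)^{-1}\{K_k((X_i-X_j)/h)/f(X_j)+o_p(1)\},\tag{3.4}$$

$$\partial^kb_j=2^kh^2B(X_j)+\{O(\rho_n)+o_p(1)\}r^{1/2},\tag{3.5}$$

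$$\partial^kM_j=4^kh^4B(X_j)^2+\frac{(-d)^k\sigma^2R}{nh^df(X_j)}+\{O(\rho_n)+o_p(1)\}r.\tag{3.6}$$

*Every ball of radius $h$ contains at most $Cnh^d$ design points. Moreover*

$$\|\partial^kW\|\le C,\qquad \|\partial^kW\|_F^2\le Ch^{-d},\qquad \|A\|\le CN^{-1/2},\qquad 2\sigma^4\|A\|_F^2\to_p v_2 .$$

**Proof:** For a compactly supported Hölder function $G$, put $S_G=(nh^d)^{-1}\sum_iG(u_i)$ with $u_i=(X_i-x)/h$. Bernstein's inequality on a grid of polynomial size gives

$$\sup_{x\in U,\ h\in H_n}(nh^d/\log n)^{1/2}|S_G-ES_G|=O_p(1).\tag{3.7}$$

This proves the bound on the number of points. Because (3.7) is uniform in $x$, we may also set $x=X_j$.

We have $\partial^kS_K=S_{K_k}$, and each $K_k$ is even. Integration by parts gives $\int K_k=0$ for $k=1,2$, and $\int uu^TK_k=2^k\Omega$. Hence $S_K=f(x)+o_p(1)$ on the support of $w$, and its first two $t$-derivatives are $o_p(1)$. This yields (3.4).

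The $k$th derivative of $S_Kb_j$ is $(nh^d)^{-1}\sum_iK_k(u_i)\{m(X_i)-m(x)\}$ at $x=X_j$. Insert the expansion

$$m(X_i)-m(x)=h\nabla m(x)^Tu_i+\tfrac12h^2u_i^T\nabla^2m_0(x)u_i+h^2\{O(\rho_n)+o(1)\},$$

and apply (3.7) to $uK_k$ and $uu^TK_k$. The result is

$$2^kh^2f(x)B(x)+h^2\{O(\rho_n)+o_p(1)\}+O_p\big(h\{\log n/(nh^d)\}^{1/2}\big).$$

The last term is $o_p(r^{1/2})$, so (3.5) follows. For (3.6), also use $\sum_iW_{ji}^2=(nh^d)^{-1}S_{K^2}/S_K^2$ and treat $K^2$ as we treated $K$.

Entries of $\partial^kW$ vanish unless $|X_i-X_j|\le Ch$. Bounding row sums, column sums and sums of squares gives the norm inequalities, and $A$ is treated in the same way.

Finally, consider a sum over $i\ne j$ of functions of $(X_i,X_j)$ that are $O(N/n^2)$ and vanish unless $|X_i-X_j|\le Ch_*$. By the variance formula for U-statistics, its variance is

$$O(n^{-1}+Nn^{-2}).\tag{3.8}$$

This applies to $\|A\|_F^2$, whose mean tends to $4\lambda^{-2}\int w^2\int\dot K^2$. □

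**Lemma 2.** *For each $n$ let $(y_i,z_i)$ be iid centered pairs, square integrable uniformly in $n$. Let $c_i,c_i'$ be constants and $G$ a nonrandom symmetric matrix with zero diagonal. Suppose that*

$$\sum_i(c_i^2+c_i'^2)+\|G\|_F^2=O(1),\qquad \max_i(|c_i|+|c_i'|)+\|G\|\to0 .$$

*If the variance of $\sum_i(c_iy_i+c_i'z_i)+z^TGz$ tends to $v$, then its law tends to $\mathcal N(0,v)$.*

Here "uniformly in $n$" means that the squares are uniformly integrable.

**Proof:** This is the Lindeberg argument for multilinear forms (Rotar', 1979). For independent centered pairs and any matrix $G$ with zero diagonal,

$$E(y^TGz)^2\le2\|G\|_F^2\max_iEy_i^2\max_iEz_i^2 .\tag{3.9}$$

By truncating, recentering and passing to subsequences, we may therefore assume that the variables are bounded.

Replace the pairs one at a time by normal pairs with the same covariance. The form is affine in the $i$th pair, with coefficients independent of that pair. Their third absolute moments are at most $Cs_i^3$, where $s_i^2=c_i^2+c_i'^2+\sum_jG_{ij}^2$. The characteristic function thus changes by $O(\sum s_i^3)=o(1)$.

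In the normal case, regress $y_i$ on $z_i$ and diagonalize $G$. The form becomes an independent normal variable plus $\sum_i\{g_i\mathcal Z_i+\lambda_i(\mathcal Z_i^2-1)\}$, with $\max|\lambda_i|\to0$. The cumulant generating function of this sum at $x$ is $x^2\sum(g_i^2+2\lambda_i^2)/2+o(1)$. □

Call a $C^2$ process $F(t)$ a *noise process* if $E\{(\partial^kF)^2\mid X_1,\dots,X_n\}\le CN\Lambda(t)$ for $k=0,1,2$. The conditional variance of $[G]$ is at most $C\|G\|_F^2$. Hence $F_0$ and $F_1$ are noise processes by Lemma 1.

**Lemma 3.** *Let $\tilde t$ minimize $M+F+\Gamma$ over $h\in H_n$. Here $F$ is a noise process, and $\Gamma$ is $C^1$ with $\sup|\Gamma|/(N\Lambda)=o_p(1)$. With probability tending to one, $|\tilde t|<1$ and*

$$N\lambda_n(\tilde t-\hat t_0)=F_0'(\hat t_0)-F'(\tilde t)-\Gamma'(\tilde t),\qquad C^{-1}\le\lambda_n\le C.\tag{3.10}$$

*The first two terms on the right are $O_p(N^{1/2})$.*

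*For a convergent sequence, $\tilde t\to0$ and $\lambda_n\to\lambda$ in probability, and these two terms equal $F_0'(0)-F'(0)+o_p(N^{1/2})$. In that case every selector with $\xi(\tilde h)=O_p(1)$ satisfies*

$$n\{d_A(\tilde h)-d_A(\hat h_0)\}=\tfrac12\lambda\xi(\tilde h)^2+o_p(1).\tag{3.11}$$

**Proof:** By (3.6) and the law of large numbers,

$$\partial^kM=N\big[\Lambda^{(k)}+\{O(\rho_n)+o_p(1)\}\Lambda\big].$$

On a unit interval, $\sup F^2\le C\int(F^2+F'^2)$. The function $1/\Lambda$ is summable over unit intervals, so $\sup|F|/(N\Lambda)=O_p(N^{-1/2})$. Both the criterion and $nd_A$ therefore equal $N\Lambda\{1+O(\rho_n)+o_p(1)\}$ uniformly. This locates $\tilde t$ and $\hat t_0$. Subtracting the two first order conditions gives (3.10), with $N\lambda_n$ an intermediate value of $M''$.

On $[-1,1]$ the same inequality gives $\sup|F'|=O_p(N^{1/2})$. The Cauchy–Schwarz inequality applied to $F''$ gives, uniformly,

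$$|F'(t)-F'(u)|\le O_p(N^{1/2})|t-u|^{1/2}.$$

These bounds also hold for $F_0$, and they prove the claims about (3.10).

For (3.11), integrate $M'(u)-M'(\hat t_0)+F_0'(u)-F_0'(\hat t_0)$ from $\hat t_0$ to $\log(\tilde h/h_*)$. The contribution of $F_0$ is $O_p(N^{-1/4})$. □

**Lemma 4.** *We have $\xi(\hat h)=O_p(1+N^{3/2}/n)$. For a convergent sequence,*

$$\xi(\hat h)=T(\epsilon)+\{\beta+o_p(1)\}N^{3/2}/n+o_p(1).\tag{3.12}$$

*If $\varsigma^2-\sigma_n^2=o_p(1)$, then with probability tending to one*

$$\xi(\hat h_C(\varsigma^2))=O_p(1)+c_nN^{1/2}(\varsigma^2-\sigma_n^2),\qquad C^{-1}\le c_n\le C.\tag{3.13}$$

*For a convergent sequence, the $O_p(1)$ term in (3.13) is $T(\epsilon)+o_p(1)$.*

**Proof:** We have $\bar W_{ji}=W_{ji}/(1-p_j)$ for $i\ne j$, and $\bar b_j=b_j/(1-p_j)$. By (3.4),

$$\partial^kp_j=(nh^d)^{-1}\{(-d)^kK(0)/f(X_j)+o_p(1)\}.\tag{3.14}$$

Hence $\|\partial^k(W-\bar W)\|_F^2+|\partial^k(b-\bar b)|^2=o_p(nr)$ and $\|\partial^k(W-\bar W)\|=o_p(1)$. It follows that $\bar F_0,\bar F_1$ are noise processes and that $\bar F_i'(0)-F_i'(0)=o_p(N^{1/2})$. For a convergent sequence, (3.4), (3.5) and a comparison of conditional variances give

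$$2\bar F_1'(0)=\lambda N^{1/2}\{T(\epsilon)+o_p(1)\}.$$

Now apply Lemma 3 to (3.3). By (3.14), $\partial\operatorname{tr}DW=-Ne^{-dt}\{dK(0)\int w+o_p(1)\}$. This proves the claims about $\hat h_C$.

For cross validation use the identity

$$\hat m_h(X_j)-m(X_j)=(1-p_j)\{\hat m_{j,h}(X_j)-m(X_j)\}+p_j\epsilon_j .$$

It gives $M_j=(1-p_j)^2\bar M_j+\sigma_n^2p_j^2$, and so

$$\Gamma:=\bar M-M=\sum_jw(X_j)\frac{(2p_j-p_j^2)M_j-\sigma_n^2p_j^2}{(1-p_j)^2}.$$

By (3.6) and (3.14), $\Gamma=o_p(N\Lambda)$ uniformly, and $\Gamma'=O_p(N^2/n)$ on $[-1,1]$. For a convergent sequence, $nN^{-2}\Gamma$ converges in probability in $C^1[-1,1]$ to

$$2K(0)\tau e^{(4-d)t}\int wB^2+\sigma^2K(0)\{2R-K(0)\}e^{-2dt}\int w/f .$$

The derivative of this function at 0 is $-\lambda\beta$. Applying Lemma 3 to (3.2) completes the proof. □

In the next two lemmas $d\le3$, and the sequence lies in neighborhoods $\Theta(\cdot)$ whose radii tend to zero. For the symmetric version it lies in the corresponding $\Theta^\circ(\cdot)$.

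If $I=\infty$, put $\zeta_i=0$. If $I<\infty$, put $\zeta_i=\psi_n(\epsilon_i)/I_n$, where $\psi_n$ and $I_n$ are the score and information of $P_n$. In this case

$$\psi_n(\epsilon)=\psi(\epsilon')-\pi_n'(\epsilon')/\{1+\pi_n(\epsilon')\},$$

so $I_n\to I$. In both cases the $\zeta_i$ are centered, their squares are uniformly integrable, and $E\zeta_i^2\to\gamma\sigma^2$.

Put $\eta_i=\epsilon_i-\zeta_i$ and $\Delta=\tilde m-m$. Below, $\operatorname{var}_P$ refers to a fresh error, with $\tilde q$ held fixed.

**Lemma 5.** *On $U_n$, both $\Delta$ and $\tilde f-f$ tend to zero in $C^2$ in probability, and $\sup|\Delta|=O_p(h_1^2)$. Moreover $\tilde\sigma^2\to_p\sigma^2$, and*

$$\int\tilde q'\,dP=1+O_p(h_1^2\log n),\qquad \operatorname{var}_P\{\tilde q(\epsilon)-\zeta\}=o_p(1).\tag{3.15}$$

**Proof:** Truncate the errors at $n^{1/4}\log n$. With probability tending to one this changes no observation, and it changes their mean by $O(n^{-3/4})$.

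Consider the derivatives of order $k\le2$ of $\tilde f$ and $\tilde f\tilde m$. As in (3.7), they differ from their means by at most

$$h_1^{-k}\,O_p\Big\{\Big(\frac{\log n}{n_0h_1^d}\Big)^{1/2}+\frac{n^{1/4}\log^2n}{n_0h_1^d}+n^{-3/4}\Big\}=o_p(h_1^{2-k}),$$

uniformly on $U_n$. The means are kernel averages of the corresponding derivatives of $f$ and $fm$. They converge uniformly to those of $f$ and $fm_0$, and for $k=0$ the bias is $O(h_1^2)$. This proves the claims about $\Delta$ and $\tilde f$, and consistency of $\tilde\sigma^2$ follows.

Let $\Phi$ be the distribution function of $P$, and $\hat\Phi$ the empirical distribution function of the errors in $\mathcal I_0$. The fourth moment bound gives $\int\{\Phi(1-\Phi)\}^{1/2}\le C$, so $\int|\hat\Phi-\Phi|=O_p(n_0^{-1/2})$. Hence, simultaneously for all Lipschitz $\varphi$, the average of $\varphi(e_i)$ over $\mathcal I_0$ is within $O_p(h_1^2)\operatorname{Lip}(\varphi)$ of $\int\varphi\,dP$. We apply this to $q$, $q^2$ and $q'$.

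Huber (1981, Chapter 4, Theorem 4.2) shows that $I$ is the supremum of $(\int q'dP_0)^2/\int q^2dP_0$ over compactly supported $C^1$ functions with positive denominator. So for each $c>0$ there is a compactly supported $C^2$ function $q_0$ with

$$\int q_0'\,dP_0=1,\qquad \operatorname{var}_{P_0}q_0\le1/I+c .$$

If $P_0$ is symmetric, the odd part of $q_0$ has the same properties.

Divided by the sample average of its derivative, $q_0$ is feasible in Step 2 with probability tending to one. Thus $\tilde q$ exists, satisfies the first part of (3.15), and has $\operatorname{var}_P\tilde q\le1/I+o_p(1)$. If $I=\infty$ we are done. Otherwise integration by parts gives

$$\operatorname{var}_P\{\tilde q(\epsilon)-\zeta\}=\operatorname{var}_P\tilde q-2I_n^{-1}\int\tilde q'\,dP+I_n^{-1}\le o_p(1).\qquad\square$$

**Lemma 6.** *We have*

$$\tilde T=n^{-1/2}\sum_{i=1}^n\{\alpha(X_i)-\bar\alpha\}\eta_i+\eta^TA(2\epsilon-\eta)+o_p(1).$$

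*For the symmetric version the same holds with $\bar\alpha$ deleted.*

**Proof:** Extend $\tilde A$ by zero, and write $\Delta$ also for the vector of the $\Delta(X_i)$, $i\in\mathcal I$. We first show that

$$\|\tilde A\|=O_p(N^{-1/2}),\qquad \|\tilde A-A\|_F=o_p(1),\qquad |\tilde A\Delta|=o_p(1).\tag{3.16}$$

By Lemma 5, $\tilde h_*/h_*\to_p1$, and $\tilde\lambda,\tilde a,\tilde\alpha$ are uniformly consistent. The first bound follows from row and column sums.

On $\mathcal I\times\mathcal I$, the matrix $\tilde A-A$ has $O(n^2/N)$ nonzero entries, which are uniformly $o_p(N^{1/2}/n)$. The remaining entries of $A$ have sum of squares $O(n_0/n)$. This gives the second bound.

For the third, condition on the first $n_0$ observations and on $X_i$, and consider

$$\sum_{j\in\mathcal I,\ j\ne i}\dot K((X_i-X_j)/\tilde h_*)\Delta(X_j).$$

The kernel $\dot K$ annihilates affine functions, and $f\Delta\to0$ in $C^2$. So the mean of this sum is $o_p(nh_*^{d+2})$ and its variance is $o_p(nh_*^d)$, uniformly for $X_i$ in the support of $w$. Its second moment is therefore $o_p(n/N)$. Multiplying by $O_p(N/n^2)$ and summing over $i$ proves (3.16).

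Now condition on the $\sigma$-field $\mathcal F$ generated by the design and the first $n_0$ responses. Put $\chi(e)=e-\tilde q(e)$. For $i\in\mathcal I$ write $\chi(e_i)=\mu_i+\eta_i^*$, where $\mu_i$ is the conditional mean. Since $e_i=\epsilon_i-\Delta(X_i)$, Taylor's formula and (3.15) give

$$\max_i\Big|\mu_i-\int\chi\,dP\Big|=O_p(h_1^4\log n)=o_p(n^{-1/2}).$$

The last step uses $d\le3$. Also, by (3.15) and $|\chi'|\le1+\log n$,

$$\max_iE\{(\eta_i^*-\eta_i)^2\mid\mathcal F\}=o_p(1).\tag{3.17}$$

It follows that

$$\hat\eta=\eta^*+\nu-\bar\eta^*\mathbf 1 .$$

Here $\nu$ is $\mathcal F$-measurable with $|\nu|=o_p(1)$, the vector $\mathbf 1$ is the indicator of $\mathcal I$, and the average $\bar\eta^*$ is $O_p(n^{-1/2})$. In the symmetric version $\int\chi\,dP=0$, and the last term is absent.

The quadratic part of $\tilde T$ is $\hat\eta^T\tilde A(2\epsilon-2\Delta-\hat\eta)$. The terms containing $\Delta$ are $O_p(|\tilde A\Delta|)$. The other terms containing $\nu$ or $\bar\eta^*\mathbf 1$ are $O_p(\|\tilde A\|)$. Both statements follow by taking out the scalar $n^{1/2}\bar\eta^*$ and computing conditional second moments.

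What remains is $\eta^{*T}\tilde A(2\epsilon-\eta^*)$. By (3.9), (3.16) and (3.17), we may replace $\eta^*$ by $\eta$, and $\tilde A$ by the restriction of $A$ to $\mathcal I\times\mathcal I$. Using (3.9) conditionally on the design alone, we may then restore the other entries of $A$.

In the linear part, $\nu$ contributes $o_p(1)$. By (3.17), $\eta^*$ contributes $n^{-1/2}\sum_{i\le n}\alpha(X_i)\eta_i+o_p(1)$. The centering contributes $-\bar\alpha n^{-1/2}\sum_{i\le n}\eta_i+o_p(1)$. □

We now construct the experiments for Theorem 3. They use random-sign perturbations, which are familiar from lower bounds for quadratic functionals (Bickel and Ritov, 1988). Here the covariance of the perturbation is matched to $A$. Choose the following.

- A function $\phi\in C^\infty(U)$, with $\phi=0$ if $I=\infty$.
- A bounded $C^1$ function $\pi$ with bounded derivative and $\int\pi\,dP_0=0$. We require that $\pi=0$ or $\int\phi f=0$.
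- A number $L>0$ and a finite sum $G(u,v)=\sum_lc_l\varphi_l(u)\varphi_l(v)$ with $\varphi_l\in C_c^\infty((0,L)^d)$. We take all $c_l=0$ unless (d) holds and $d\le7$.

Fix $\bar\theta>0$ and put $\varepsilon_n=N^{1/4}n^{-1/2}$. Extend $a$ by zero outside $U$, and let $\omega_{yl}$ be independent random signs. For $|\theta|\le\bar\theta$ define

$$g(x)=\varepsilon_n\sum_{y\in Lh_*\mathbb Z^d}a(y)^{1/2}\sum_l(\bar\theta|c_l|+\theta c_l)^{1/2}\,\omega_{yl}\,\varphi_l((x-y)/h_*).$$

Let $Q_\theta$ be the law of the data, averaged over the signs, when

$$Z_i:=Y_i-m_0(X_i)=\theta n^{-1/2}\phi(X_i)+g(X_i)+\epsilon_i',\qquad \epsilon_i'\sim(1+\theta n^{-1/2}\pi)P_0 .$$

With $\bar\pi=\int e\pi(e)\,dP_0(e)$, the regression function is

$$m=m_0+\theta n^{-1/2}(\phi+\bar\pi)+g .$$

Since $\|g\|_2\le C\varepsilon_nh_*^{-2}=O(N^{-1/4})$, every realization of $(m,P)$ lies in $\Theta(CN^{-1/4})$.

For kernels on $(0,L)^{2d}$ write $\langle G,G'\rangle=L^{-d}\int w^2\iint GG'$, and regard $\dot K$ as the kernel $\dot K(u-v)$. With the convention $\infty\cdot0=0$, put

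$$I_1=I\int\phi^2f+\int\pi^2dP_0+\tfrac12I^2\langle G,G\rangle,\qquad \kappa=\int\alpha\phi f+\bar\alpha\bar\pi+2\lambda^{-1}\langle\dot K,G\rangle .$$

**Lemma 7.** *There are statistics $S_n$ with $S_n\to\mathcal N(0,I_1)$ under $Q_0$ such that, under $Q_0$,*

$$\log(dQ_\theta/dQ_0)=\theta S_n-\theta^2I_1/2+o_p(1).\tag{3.18}$$

*There is also a constant $\kappa_0$, not depending on $\theta$, such that under $Q_\theta$*

$$T(Z)-T(\epsilon)=\kappa_0+\kappa\theta+o_p(1).\tag{3.19}$$

**Proof:** Given the design, the vector $(g(X_i))$ has covariance $\Sigma=\Sigma^0+\theta\Sigma^1$. The entries are $O(\varepsilon_n^2)$, and they vanish unless both points lie in the same cube $y+[0,Lh_*)^d$. There are $O(N)$ such cubes meeting $U$, each with $O(n/N)$ points. Hence

$$\|\Sigma\|=O(N^{-1/2}),\qquad \|\Sigma\|_F=O(1).$$

By (3.8) and Riemann sums,

$$\sum_{i\ne j}(\Sigma^1_{ij})^2\to_p\langle G,G\rangle,\qquad \operatorname{tr}A\Sigma^1\to_p2\lambda^{-1}\langle\dot K,G\rangle .$$

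The analogous sums involving $\Sigma^0$ also converge to constants.

If all $c_l=0$, the observations are iid. The model is then differentiable in quadratic mean with score $\phi(X)\psi(Z)+\pi(Z)$, and (3.18) is Theorem 7.2 of van der Vaart (1998).

Otherwise, work under the law $Q_*$ of the data at $(m_0,P_0)$, conditionally on the design. Put $\psi_i=\psi(Z_i)$ and $s_i=\phi(X_i)\psi_i+\pi(Z_i)$. For fixed signs, the likelihood ratio of the $i$th response is $1+\varrho_i$ with $E\varrho_i=0$. By (d),

$$\varrho_i=g(X_i)\psi_i+\theta n^{-1/2}s_i+O(\varepsilon_n^{3/2})\quad\text{in }L^2,$$

uniformly in $i$ and the signs. Signs in different cubes are independent, so

$$\frac{dQ_\theta}{dQ_*}=\prod_y(1+\Xi_y),\qquad \Xi_y=\sum_{J\ne\emptyset}E_\omega\prod_{i\in J}\varrho_i ,$$

where $J$ runs over sets of indices in cube $y$. The terms of this sum are orthogonal. With sums over the same cube, put

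$$S_y=\theta n^{-1/2}\sum_is_i+\sum_{i<j}\Sigma_{ij}\psi_i\psi_j .$$

Treating $|J|=1$, $|J|=2$ and $|J|\ge3$ in turn, we obtain

$$\sum_yE(\Xi_y-S_y)^2\le Cn\varepsilon_n^3+\frac{n^2}{N}\,o(\varepsilon_n^4)+CN\sum_{k\ge3}(CN^{-1/2})^k .$$

This tends to zero, because $n\varepsilon_n^3=N^{3/4}n^{-1/2}\to0$ for $d\le7$.

If $\psi$ is replaced by a bounded centered function, then $ES_y^4\le CN^{-2}$. By (3.9), the sum over $y$ of the mean square errors caused by this replacement can be made arbitrarily small. So the independent variables $S_y$ satisfy Lindeberg's condition. Consequently $\max_y|\Xi_y|\to_p0$ and $\sum\Xi_y^2-\sum ES_y^2\to_p0$. Expanding the logarithm gives

$$\log(dQ_\theta/dQ_*)=\sum_yS_y-\tfrac12\sum_yES_y^2+o_p(1).$$

Write $\sum S_y=S^0+\theta S^1$. By the same Lindeberg argument, $(S^0,S^1)$ is asymptotically normal. The limiting variance of $S^1$ is $I_1$; call the limiting covariance $c$. By Le Cam's first lemma, each $Q_\theta$ is mutually contiguous with $Q_*$. His third lemma then gives (3.18) with $S_n=S^1-c$.

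For (3.19), write $Z=\epsilon+u+g$, where $u_i=\theta n^{-1/2}\{\phi(X_i)+\bar\pi\}$. Then $|u|=O(1)$ and $|g|=O(N^{1/4})$.

In the linear part of $T$, the vector $u$ contributes $\theta(\int\alpha\phi f+\bar\alpha\bar\pi)+o_p(1)$. The contribution of $g$ is centered with variance $O(\|\Sigma\|)$.

In the quadratic part, $\epsilon^TA(u+g)$ and $u^TA(u+2g)$ are $O_p(\|A\|N^{1/4})=o_p(1)$. Finally, $g^TAg$ has conditional mean $\operatorname{tr}A\Sigma$ and conditional variance at most $2\|A\|^2\|\Sigma\|_F^2=o(1)$. This proves (3.19), with $\kappa_0$ the limit of $\operatorname{tr}A\Sigma^0$. □

**Lemma 8.** *Under the assumptions of Theorem 4, $\hat\sigma^2-\sigma_n^2=O_p(n^{-1/2}+n^{-4s/(4s+d)})$ uniformly on $\Theta_s(\rho)$.*

**Proof:** The difference is a ratio of U-statistics with kernels

$$\Pi(X_i,X_j)\{(Y_i-Y_j)^2/2-\sigma_n^2\}\qquad\text{and}\qquad\Pi(X_i,X_j).$$

We have $|\Pi|\le Ch_2^{-d}$, and $\Pi$ vanishes unless its arguments lie in the same cube. Both variances are therefore $O(n^{-1}+n^{-2}h_2^{-d})$. The mean of the denominator tends to $\int f^2$. With $\Pi^\perp$ the complementary projection, the mean of the numerator is

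$$\int(\Pi f)fm^2-\int\{\Pi(fm)\}^2=\int\{\Pi^\perp(fm)\}^2-\int(\Pi^\perp f)\,\Pi^\perp(fm^2).$$

This is $O(h_2^{2s})$, since $f$, $fm$ and $fm^2$ are bounded in $C^s$. □

The next lemma uses moment matching, as in Wang et al. (2008) and Shen et al. (2020). Aronow and Lopatto (2026) also use a partition of unity by squares and a decomposition into connected components.

**Lemma 9.** *Let $d>4s$ and $\vartheta=c_1h_2^s$, with $c_1>0$ small. There is a prior on $\{m:\|m-m_0\|_s\le\rho\}$ with the following property. For large $n$, the law of the data under this prior with $\mathcal N(0,\sigma^2-\vartheta^2)$ errors is within total variation distance $1/4$ of the law under $m_0$ with $\mathcal N(0,\sigma^2)$ errors.*

**Proof:** Choose an integer $k_0\ge2$ with $nh_2^{2sk_0}\to0$. Let $\omega_y$, $y\in\mathbb Z^d$, be iid bounded variables whose first $k_0$ moments are standard normal. Gauss–Hermite quadrature supplies such a law. Take $\varphi\in C_c^\infty$ with $\sum_y\varphi(\cdot-y)^2=1$, and put

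$$m=m_0+\vartheta\sum_y\omega_y\varphi(\cdot/h_2-y).$$

Then $\|m-m_0\|_s\le Cc_1\le\rho$.

Join two design points when their distance is at most $h_2$ times the diameter of the support of $\varphi$. Under both laws, given the design, the responses in different connected components are independent. The probability that some component has more than $l_0$ points is $O(n(nh_2^d)^{l_0})$. Since $d>4s$, this tends to zero for a large fixed $l_0$.

Put $\sigma_1^2=\sigma^2-\vartheta^2$. On a component with at most $l_0$ points, $Y-m_0$ is a vector of independent $\mathcal N(0,\sigma_1^2)$ variables plus an independent vector $\vartheta\mathbf v$. Under the prior, $\mathbf v=\mathbf v_1$ is bounded. Under $m_0$, $\mathbf v=\mathbf v_0$ is standard normal.

Let $\mathfrak n$ be the density of the first summand. The density under $m_0$ is at least $\mathfrak n/C$, and

$$\int\mathfrak n(z-u)\mathfrak n(z-v)/\mathfrak n(z)\,dz=\exp(u^Tv/\sigma_1^2).$$

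Expanding the exponential bounds the chi-square divergence on the component by

$$C\sum_{k\ge1}\frac{(\vartheta/\sigma_1)^{2k}}{k!}\,\big|E\mathbf v_1^{\otimes k}-E\mathbf v_0^{\otimes k}\big|^2 .$$

Since $E|\mathbf v|^{2k}\le C^kk!$, the $k$th term is at most $(C\vartheta)^{2k}$. The first term vanishes. For a component with one point, the first $k_0$ terms vanish.

The conditional Kullback–Leibler divergence is therefore at most $Cn\vartheta^{2k_0}$ plus $C\vartheta^4$ times the number of edges. The expected value of this bound is at most

$$o(1)+Cn^2h_2^d\vartheta^4\le o(1)+Cc_1^4 .$$

Pinsker's inequality completes the proof. □

We can now finish the proofs of the theorems.

**Proof of Theorem 1:** Lemmas 1 and 2, applied conditionally on the design, give $T(\epsilon)\to\mathcal N(0,v_1+v_2)$. Also $N^{3/2}/n\asymp n^{(d-8)/(2d+8)}$, and $N^{3/2}/n=1/\tau$ when $d=8$. The three statements follow from (3.12). □

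**Proof of Theorem 2:** By (3.12), Lemma 6 and the symmetry of $A$,

$$\xi(\hat h_S)=n^{-1/2}\sum_i\big[\bar\alpha\epsilon_i+\{\alpha(X_i)-\bar\alpha\}\zeta_i\big]+\zeta^TA\zeta+o_p(1).$$

The conditional variance of the linear part tends to $v_0+\gamma(v_1-v_0)$, because the average of $\alpha(X_i)-\bar\alpha$ tends to zero. The conditional variance of the quadratic part tends to $\gamma^2v_2$. The two parts are uncorrelated, since $A$ has zero diagonal. Lemma 2 gives the limit $\mathcal N(0,V)$.

In the symmetric model the same calculation gives $\xi(\hat h_S^\circ)=T(\zeta)+o_p(1)$, with limit $\mathcal N(0,V^\circ)$. The limits of the excess ASE follow from (3.11). □

**Proof of Theorem 3:** Let $h^\sharp=\hat h_C(\sigma^2)$, computed with the fixed variance of $P_0$. Under $Q_\theta$ we have $\sigma_n^2-\sigma^2=O(n^{-1/2})$. So Lemma 4 gives $\xi(h^\sharp)=T(\epsilon)+o_p(1)$ in every dimension.

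To any selector $\tilde h$ associate the statistic

$$\tilde\theta=N^{1/2}\log(\tilde h/h^\sharp)+T(Z)-\kappa_0 .$$

By (3.19), under $Q_\theta$,

$$\xi(\tilde h)=\tilde\theta-\kappa\theta+o_p(1),$$

and the remainder does not depend on $\tilde h$. Since $\ell$ is bounded and uniformly continuous, the remainder does not affect the limiting risk.

We use the asymptotic minimax theorem (Le Cam, 1972; van der Vaart, 1998, Chapters 8 and 9) in the following form. Suppose (3.18) holds on a finite set of values of $\theta$, with $I_1>0$. Then the minimax risk for estimating $\kappa\theta$ on that set is asymptotically at least the corresponding risk for one $\mathcal N(\theta,1/I_1)$ observation. The supremum of the latter over finite sets is $E\ell(\kappa I_1^{-1/2}\mathcal Z)$.

Choose the finite set first, and then $\bar\theta$ large enough to cover it. For each $\rho>0$ and large $n$, every $Q_\theta$ is a mixture of laws from $\Theta(\rho)$. Hence

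$$\mathcal R\ge E\ell(\kappa I_1^{-1/2}\mathcal Z).$$

Now approximate, in the respective $L^2$ spaces,

$$\phi\to(\alpha-\bar\alpha)/I,\qquad \pi(e)\to\bar\alpha e,\qquad G(u,v)\to4\lambda^{-1}I^{-2}\dot K(u-v),$$

and then let $L\to\infty$. Since $\langle\dot K,\dot K\rangle\to\int w^2\int\dot K^2$, both $\kappa$ and $I_1$ tend to $V$. With $G=0$, both tend to $V-\gamma^2v_2$. If the limit is zero, the bound is trivial.

In the symmetric model take $\pi=0$ and $\phi\to\alpha/I$. This replaces $V$ by $V^\circ$. □

**Proof of Theorem 4:** The upper bounds follow from Lemmas 4 and 8. For the lower bound take $P_0=\mathcal N(0,\sigma^2)$.

Suppose first that $n^{-4s/(4s+d)}=O(N^{-1/2})$. Apply the preceding proof with $\pi=0$ and $G=0$. The perturbations then lie in $\Theta_s(\rho)$, and the limiting risk is at least $E\ell(v_1^{1/2}\mathcal Z)$. For small $c>0$ we can choose $\ell(x)\le1\{|x|>c\}$ so that this exceeds $1/3$.

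Otherwise $d>4s$ and $N^{-1/2}=o(\vartheta^2)$, with $\vartheta$ as in Lemma 9. By (3.13) there is a $c_2>0$ such that

$$\log(h^\sharp/\hat h_0)=o_p(\vartheta^2)\ \text{ under }m_0,\qquad \log(h^\sharp/\hat h_0)\ge\{c_2+o_p(1)\}\vartheta^2\ \text{ under the prior.}$$

Given a selector $\tilde h$, decide for the prior when $\log(h^\sharp/\tilde h)>c_2\vartheta^2/2$. Up to events of probability $o(1)$, this test errs only if $|\log(\tilde h/\hat h_0)|>c_2\vartheta^2/3$. By Lemma 9 its two error probabilities sum to at least $3/4$, so one of them is at least $3/8$. Since $\vartheta^2\asymp R_n$, the lower bound follows. □
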